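# A Sharp Threshold for Adaptation in Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential Monte Carlo (SMC) samplers are often run with Markov kernels that are tuned on the particles they are about to move. We determine the worst-case cost of this practice for finite families of kernels. Consider $t$ steps with multinomial resampling and normalized incremental weights at most $B$. Each step offers $k$ invariant kernels, all contracting centred $\mathbb L_2$ functions by a factor $\lambda<1$. These are mixed in proportions that may depend on the particle history in any way. The number of particles needed to estimate the normalizing constant within a factor of two is governed by $\rho=kB\lambda^2$. For $\rho<1$ it has order $t$ when $k=1$ and order $t^2$ when $k\geq2$. For $\rho>1$ and $k\ge2$ it is $\min(B,\rho)^{t+o(t)}$, even when every sequence of kernels fixed in advance needs only $O(t)$ particles. We then consider parallel samplers that interact only through a common choice of kernel. If $B\lambda^2<1$, these need $O(t+t^2\log k)$ particles in total, for every $k$. This is optimal among population schemes whose selection steps and estimate use only the weights, genealogy and kernel choices, when the tuning rule sees all the particles.

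**Key words:** Sequential Monte Carlo, Adaptive methods, Feynman-Kac formulae, Spectral gap, Normalizing constants, Complexity

## 1 Introduction

An SMC sampler (Chopin 2002; Del Moral et al. 2006) carries a population of particles along a sequence of targets $\pi_0,\dots,\pi_t$ by weighting, resampling and Markov moves. The population at one step is an obvious source of information for designing the next move. Schemes of this kind include those of Douc et al. (2007), Fearnhead & Taylor (2013) and Arbel et al. (2021).

Jasra et al. (2008) gave this freedom as a main reason to prefer SMC to adaptive Markov chain Monte Carlo, where ergodicity has to be checked for each scheme. They ran several samplers in parallel and fitted a reversible jump kernel to the output of all of them. They argued, by conditioning and Fubini's theorem, that a kernel may depend on the particle history. They also asked when interacting samplers improve upon an ordinary one. Two questions arise. How much does unrestricted adaptation cost? Does dividing the population between several samplers change that cost?

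The closest earlier result is asymptotic. Beskos et al. (2016) let the kernels depend smoothly on finitely many empirical averages, and proved a central limit theorem for fixed $t$. Invariant kernels tuned in this way give the same asymptotic variance as their deterministic limits, which suggests that adaptation is free. The finite-sample bounds of Schweizer (2012), Eberle & Marinelli (2013), Marion et al. (2023) and Le Fay et al. (2026) concern kernels chosen in advance. We know of no earlier result that determines the number of particles required under arbitrary adaptation.

We obtain such a result when each step mixes $k$ kernels with a spectral gap. Let $B$ bound the normalized weights, let $\lambda$ bound the norms of the kernels on centred functions, and suppose that $B\lambda^2<1$. The worst-case numbers of particles needed for the normalizing constant are as follows.

| | one sampler | interacting samplers, in total |
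|---|---|---|
| $k=1$ | order $t$ | order $t$ |
| $k\ge2$, $kB\lambda^2<1$ | order $t^2$ | order $t^2\log k$ |
| $kB\lambda^2>1$ | $\min(B,kB\lambda^2)^{t+o(t)}$ | order $t^2\log k$ |

Constants depend on $B$ and $\lambda$, and for one sampler also on $k$.

Below the threshold every rule is safe: it need not be smooth, converge or forget the past. Above it, a choice between two good kernels can be exponentially worse than any fixed sequence of them. Notably, $k$ enters the threshold as a factor, on the same footing as $B$. The cause is resampling. It creates copies of a particle, and a choice that favours one copy favours them all. Separate samplers confine this effect.

Section 2 describes the algorithms and Section 3 states the results. Sections 4 and 5 construct the two examples behind the lower bounds. Section 6 discusses the scope of the results, and the Appendix contains the proofs.

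### 1.1 Notation

We write $\pi(f)=\int f\,d\pi$, $Kf(x)=\int K(x,dy)f(y)$ and $j_{1:n}=(j_1,\dots,j_n)$. Test functions are bounded and measurable. They may take values in $\mathbb R^d$, with Euclidean norm $|\cdot|$. For a function attached to time $n$, we put $\|f\|_p=\pi_n(|f|^p)^{1/p}$ and call $f$ *centred* if $\pi_n(f)=0$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Methodology

### 2.1 Adaptive SMC Samplers

A *model* of horizon $t\ge1$ has finite non-zero measures $\gamma_0,\dots,\gamma_t$ on a measurable space, with $d\gamma_{n+1}=w_n\,d\gamma_n$ and $w_n>0$. Put
$$\pi_n=\frac{\gamma_n}{\gamma_n(1)},\qquad Z_n=\frac{\gamma_n(1)}{\gamma_0(1)},\qquad W_n=\frac{w_n}{\pi_n(w_n)}=\frac{d\pi_{n+1}}{d\pi_n}.$$
For each $1\le n\le t$ the model also has $k$ Markov kernels $K_{n,1},\dots,K_{n,k}$, all leaving $\pi_n$ invariant. Given $B>1$ and $0<\lambda<1$, we consider two assumptions.

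**(A1)** $W_n\le B$ for all $n$.

**(A2)** $\|K_{n,j}f\|_2\le\lambda\|f\|_2$ for all $n$, all $j$ and all centred $f$.

The sampler starts from $N$ independent draws from $\pi_0$. Let $\eta_n^N$ be the empirical measure of the particles at time $n$. Let $\mathcal F_n$ contain the history up to time $n$, together with any auxiliary randomness used to choose the next kernel.

A *rule* is any sequence of probability vectors $\theta_n=(\theta_{n,1},\dots,\theta_{n,k})$ such that $\theta_n$ is $\mathcal F_{n-1}$-measurable. It is *pure* if each $\theta_n$ is concentrated on a single index $J_n$. It is *fixed* if the $\theta_n$ are deterministic.

At time $n$ each new particle, independently of the others, selects an ancestor with probability proportional to $w_{n-1}$ and moves according to $\sum_j\theta_{n,j}K_{n,j}$. The estimate of $Z_n$ is
$$\widehat Z_n=\prod_{s<n}\eta_s^N(w_s).$$
We call an estimate *reliable* if it lies in $[Z_t/2,\,2Z_t]$ with probability at least $3/4$.

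### 2.2 Interacting SMC

We also consider $m$ samplers of $N$ particles each, with $m$ odd. Each resamples within its own population. A pure rule inspects the histories of all of them and chooses one kernel for all of them. The output $\widetilde Z_t$ is the median of their $m$ estimates; see Algorithm 2.1 at the end of the article. The parallel samplers and the shared tuning follow Jasra et al. (2008), but we neither stratify the space nor merge the populations.

Our lower bound covers a wider class. A *population scheme of size $M$* starts from $M$ independent draws from $\pi_0$. At time $n$ a pure rule, which sees all the particles, announces $J_n$. The scheme then assigns ancestors to $M$ new particles, and these move independently according to $K_{n,J_n}$.

The *record* of such a scheme consists of the values of $w_s$ at the particles of each time $s$, the ancestor indices and the indices $J_s$. The ancestors and the final estimate may be any randomized functions of the record so far, but may not otherwise depend on the model. Both of our samplers, run with pure rules, are population schemes. So are samplers with other weight-based resampling methods or with exchanges between populations.

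### 2.3 Notes on the Algorithms

**The conditioning argument.** If the kernels are chosen independently of the particles they move, then conditioning on them shows that $\widehat Z_t$ is unbiased. If they depend on those particles, conditioning changes the law of the particles, and the usual weights do not correct for this. Theorem 3.4 shows that the resulting error can be large.

**Repeated moves.** Suppose each $K_{n,j}$ consists of $r$ steps of a reversible kernel with absolute spectral gap at least $g$. Then (A2) holds with $\lambda=e^{-gr}$. Hence $kB\lambda^2<1$ as soon as $r>(\log B+\log k)/(2g)$.

## 3 Theoretical Analysis

### 3.1 The Threshold

Fix $k$, $B$ and $\lambda$, and write $\rho=kB\lambda^2$. Let $N_*(t)$ be the least $N$ such that $\widehat Z_t$ is reliable for every model of horizon $t$ satisfying (A1) and (A2), and for every rule.

**Theorem 3.1.** *As $t\to\infty$, with constants depending on $k$, $B$ and $\lambda$:*

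1. *if $k=1$ and $\rho<1$, then $N_*(t)\asymp t$;*
2. *if $k\ge2$ and $\rho<1$, then $N_*(t)\asymp t^2$;*
3. *if $k\ge2$ and $\rho\ge1$, then $t^{-1}\log N_*(t)\to\log\min(B,\rho)$.*

*The lower bounds hold already for finite state spaces, reversible kernels and pure rules.*

**Remark.** When $k\lambda^2\ge1$ the cost is $B^{t+o(t)}$. By Proposition 3.3(c), this many particles suffice with no mixing assumption at all. On the exponential scale, adaptation can therefore cancel the whole benefit of the spectral gap.

### 3.2 Error Bounds

We begin with fixed rules.

**Proposition 3.2.** *Assume (A1), (A2) and $B\lambda^2<1$. There is $C=C(B,\lambda)$ such that, for every fixed rule, $0<\varepsilon\le1$, $n\le t$ and centred $f$ with $\|f\|_2\le1$,*
$$\mathbb P\big(|\widehat Z_t/Z_t-1|>\varepsilon\big)\le\frac{Ct}{N\varepsilon^2},\qquad \mathbb P\big(|\eta_n^N(f)|>\varepsilon\big)\le\frac{Ct}{N\varepsilon^2}.$$

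**Remark.** The condition $B\lambda^2<1$ is familiar from $\mathbb L_2$ stability and asymptotic variance bounds (Schweizer 2012; Paulin et al. 2019). Our proof truncates the standard martingale decomposition (Del Moral 2004).

That proof depends on unbiasedness, which adaptation destroys. The next result needs a different argument.

**Proposition 3.3.** *Assume (A1). The following hold for every rule and all $0<\varepsilon\le1$.*

*(a) If (A2) holds and $\rho<1$, there is $C=C(k,B,\lambda)$ such that*
$$\mathbb P\big(|\widehat Z_t/Z_t-1|>\varepsilon\big)\le\frac{Ct}{\varepsilon\sqrt N},\qquad \mathbb P\Big(|\eta_t^N(f)|>\frac y{\sqrt N}\Big)\le\frac Cy+\frac{Ct}{\sqrt N}$$
*for all $y>0$ and all centred $f$ with $\|f\|_2\le1$.*

*(b) If (A2) holds and $\rho'>\rho\ge1$, there is $C=C(k,B,\lambda,\rho')$ such that*
$$\mathbb P\big(|\widehat Z_t/Z_t-1|>\varepsilon\big)\le \frac{C(\rho')^{t/2}}{\varepsilon\sqrt N}.$$

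*(c) Without (A2),*
$$\mathbb P\big(\widehat Z_t/Z_t\notin[1/2,2]\big)\le2t(t+1)k^t\exp\Big(-\frac N{48t^2B^t}\Big).$$

**Remark.** Under adaptation, the law of a particle need not have a density that is bounded uniformly in time. The usual estimate of the local sampling variance is then unavailable. We treat the large values of a test function separately, through a maximal operator. Working over blocks of steps keeps the resulting constants from shifting the threshold.

### 3.3 Failure of a Simple Rule

Exponential cost does not require an elaborate rule. Given disjoint sets $A_{n,1},\dots,A_{n,k}$, the *proportional rule* is
$$\theta_{n+1,j}=\frac{\eta_n^N(A_{n,j})}{\sum_i\eta_n^N(A_{n,i})},$$
with $\theta_{n+1,j}=1/k$ if the denominator vanishes. Each kernel is used in proportion to the number of particles in an associated region.

**Theorem 3.4.** *Suppose that either (a) $B\lambda^2<1<kB\lambda^2$, or (b) $k>B/(B-1)$. There are constants $C$ and $N_0$ such that the following holds whenever $N\ge N_0$ and $t\ge C\log N$. There exist a finite model with reversible kernels satisfying (A1), and a proportional rule, for which*
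$$\mathbb P(\widehat Z_t>2Z_t)\ge9/10.$$
*In case (a) the kernels satisfy (A2). In case (b) they are Gibbs kernels, with $K_{n,j}^2=K_{n,j}$. On the same model, every fixed rule with any number of particles is accurate within a factor of two with probability at least $1-C/N$.*

**Remark.** This rule is a function of $k$ empirical averages and is smooth near their limits. It is thus of the general type studied by Beskos et al. (2016), whose limit keeps the model fixed as $N\to\infty$. In case (b) the kernels mix perfectly within regions and not at all between them. Nothing is then gained by replacing them with their powers.

### 3.4 Interacting Samplers and Their Optimality

**Theorem 3.5.** *Consider any model, and suppose that one sampler with $N$ particles satisfies $\mathbb P(|\widehat Z_t/Z_t-1|>\varepsilon)\le1/16$ for every fixed pure rule. Then, for every pure rule, Algorithm 2.1 satisfies*
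$$\mathbb P\big(|\widetilde Z_t/Z_t-1|>\varepsilon\big)\le k^t2^{-m}.$$

**Remark.** No mixing is assumed, so any guarantee for fixed kernels on multimodal targets can be inserted. The argument is not new. It combines the median device of Jerrum et al. (1986) with the description-length bound of adaptive data analysis (Dwork et al. 2015). Its interest here is that it removes the threshold, and that Theorem 3.7 shows it to be optimal.

In practice one adapts because only some kernels mix well. Call $K_{n,j}$ *good* if it satisfies the inequality in (A2).

**Corollary 3.6.** *Assume (A1), $B\lambda^2<1$ and $0<\varepsilon\le1$. For $n<t$, let $f_{n,1},\dots,f_{n,p}$ be real statistics with variance at most one under $\pi_n$. Suppose that a pure rule picks a good kernel at time $n+1$ whenever, for every $l$, the median over the samplers of $\eta_n^N(f_{n,l})$ is within $\varepsilon$ of $\pi_n(f_{n,l})$. If $N\ge C(B,\lambda)t/\varepsilon^2$, then with probability at least $1-(pt+1)k^t2^{-m}$ all the chosen kernels are good and $|\widetilde Z_t/Z_t-1|\le\varepsilon$.*

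Let $M_*(t)$ be the least size of a population scheme that is reliable for every model of horizon $t$ satisfying (A1) and (A2), and for every pure rule.

**Theorem 3.7.** *There are $c$ and $t_0$, depending only on $B$ and $\lambda$, such that for all $k\ge1$ and $t\ge t_0$,*
$$M_*(t)\ge c\,t(1+t\log k).$$
*If $B\lambda^2<1$, Algorithm 2.1 attains this bound up to a factor depending only on $B$ and $\lambda$.*

**Remark.** When $B\lambda^2<1<kB\lambda^2$, dividing the population reduces the cost from exponential to quadratic in $t$. This answers an adaptive version of the question of Jasra et al. (2008) on when interacting samplers are preferable.

## 4 Example 1: Takeover by One Family

This example gives the exponential lower bounds.

### 4.1 Model

Fix an integer $D\ge1$ and numbers $a,\sigma>0$. The state space consists of a point $o$ and disjoint sets $A_0,\dots,A_D$. The set $A_n$ is a copy of the words of length $D-n$ on the letters $1,\dots,k$. Let $\gamma_0(o)=1$, and let $\gamma_0$ be uniform on $A_n$ with total mass $a_n=a\sigma^n$.

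For $n<D$, put $w_n=B$ on $A_n$ and $w_n=1$ elsewhere. Then (A1) holds, $\widehat Z_n$ is non-decreasing in $n$, and
$$1\le Z_n\le\gamma_n(1)\le1+B\sum_sa_s.\tag{4.1}$$
For $x\in A_n$, write $jx\in A_{n-1}$ for the word $x$ preceded by the letter $j$. We have
$$\gamma_n(jx)/\gamma_n(x)=B/(k\sigma).\tag{4.2}$$
The horizon can be extended beyond $D$ by steps with unit weights and independent draws from the target. These steps change neither $Z$ nor $\widehat Z$.

### 4.2 Markov Kernels

**Exchange kernels.** Take $\lambda^2\le q\le1$ and $\sigma=q^2B/(k\lambda^2)$. For given $n$ and $j$, define
$$S(jx,x)=q,\qquad S(x,jx)=\lambda^2/q\qquad(x\in A_n),$$
and $S=0$ elsewhere. With $\ell=1-S1\geq0$, put
$$K_{n,j}(y,z)=S(y,z)+\frac{\ell(y)\ell(z)\gamma_n(z)}{\gamma_n(\ell)}.\tag{4.3}$$

By (4.2), $S$ is self-adjoint on $\mathbb L_2(\pi_n)$. Its eigenvalues are $0$ and $\pm\lambda$. The second term of (4.3) is positive semi-definite of rank one. By interlacing, every eigenvalue of $K_{n,j}$ except the largest lies in $[-\lambda,\lambda]$. The largest must be the eigenvalue $1$ of the constants. So $K_{n,j}$ is reversible and satisfies (A2).

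**Gibbs kernels.** Alternatively, for any $\sigma$, partition the space into the pairs $\{jx,x\}$, $x\in A_n$, and one remaining cell. Let $K_{n,j}$ draw from $\pi_n$ conditioned on the current cell. It is reversible and idempotent, and it moves $jx$ to $x$ with probability $q=k\sigma/(k\sigma+B)$.

In both cases, we call the transition from $jx$ to $x$ of probability $q$ a *forward move*. We write $\kappa=qB$.

### 4.3 Behaviour of the SMC Sampler

Given $x_s\in A_s$, let $x_n\in A_n$ be the word left after deleting its first $n-s$ letters. A rule *follows* $x_s$ if $J_n$ is the first letter of $x_{n-1}$ for $s<n\le D$.

Under a fixed rule a typical word matches the kernel with probability $1/k$, so its family is multiplied on average by $\kappa/k$ at each step. A family that is followed is multiplied by $\kappa$.

**Lemma 4.1.** *Let $\kappa>1$ and $\kappa^{D-s}\ge10N$. Suppose that $F\ge1$ particles are at $x_s\in A_s$ at time $s$, and that the rule follows $x_s$. Then, for either type of kernel,*
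$$\mathbb P\big(\widehat Z_D/\widehat Z_s\ge5\mid\mathcal F_s\big)\ge\frac F{F+20/(\kappa-1)}.$$

## 5 Example 2: Two Models with the Same Record

This example gives the polynomial lower bounds. Selecting one of $k$ averages of $M$ observations can create a bias of order $\sqrt{(\log k)/M}$ (Russo & Zou 2020). We arrange for such a bias to occur at every step without leaving a trace in the record.

### 5.1 Model

Fix $0<\delta\le1/2$ and put $\zeta=(B-1)/(B+1)$. There are two models, labelled $+$ and $-$. A state consists of signs $v_n,b_{n,1},\dots,b_{n,k}\in\{-1,1\}$ for $1\le n\le t$. Under $\pi_0$ these are independent, with
$$\mathbb E\,b_{n,j}=\pm\delta,\qquad\mathbb E\,v_n=\pm\lambda\delta.$$
Let $w_0=1$ and $w_n=1+\zeta v_n$ for $1\le n<t$. Then (A1) holds. Each $\pi_n$ is a product measure, which differs from $\pi_0$ only in $v_1,\dots,v_{n-1}$. The normalizing constants satisfy
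$$\log\frac{Z_t^+}{Z_t^-}=(t-1)\log\frac{1+\zeta\lambda\delta}{1-\zeta\lambda\delta}\ge2(t-1)\zeta\lambda\delta.\tag{5.1}$$

### 5.2 Markov Kernels

Let $\psi$ be the law of a pair of signs $(b,v)$ with $\mathbb E\,b=\pm\delta$ and $\mathbb E[v\mid b]=\lambda b$. The kernel $K_{n,j}$ makes the following independent draws:

- the new $v_n$ from $\psi(\cdot\mid b=b_{n,j})$;
- the new $b_{n,j}$ from $\psi(\cdot\mid v=v_n)$;
- every other coordinate from its marginal under $\pi_n$.

At stationarity the old pair $(b,v)$ and the new pair $(b',v')$ have joint law $\psi(b,v')\psi(b',v)$. Hence the kernel is reversible.

Let $\bar b$ and $\bar v$ be the standardized coordinates. The kernel maps $\bar v$, $\bar b$ and $\bar b\bar v$ to $\tau\bar b$, $\tau\bar v$ and $\tau^2\bar b\bar v$, where
$$\tau=\lambda\sqrt{(1-\delta^2)/(1-\lambda^2\delta^2)}\le\lambda$$
is the correlation under $\psi$. It annihilates the other non-constant elements of the product basis. Thus (A2) holds.

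### 5.3 The Rule

Let $P_\pm$ be the law of $M$ independent signs with mean $\pm\delta$. The rule uses the following selection.

**Lemma 5.1.** *Let $k\ge2$ and $180M\delta^2\le\log k$. There is a law $P_0$ on $\{-1,1\}^M$ with the following property, for each of the two signs. Given independent $C_1,\dots,C_k\sim P_\pm$, one can choose a random index $J$ so that $C_J\sim P_0$, with $J$ uniform and independent of $C_J$.*

## 6 Discussion

Arbitrary adaptation among $k$ kernels has polynomial cost when $kB\lambda^2<1$. Beyond that point its worst-case cost is exponential for a single sampler, and quadratic for interacting samplers provided that $B\lambda^2<1$.

These are worst-case statements. The examples were built for the purpose, and we do not claim that common tuning methods fail on typical posteriors. The upper bounds assume a prescribed sequence of targets and multinomial resampling at every step. A continuous tuning parameter, other than the mixture weights, has to be rounded to finitely many values.

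Theorem 3.7 counts particles for kernels of a given strength. When the kernels have a spectral gap, repeating them as in Section 2.3 is another remedy, and it may be cheaper. Parallel samplers matter most when the kernels mix only locally, as in Theorem 3.4(b) and in the multimodal problems of Jasra et al. (2008).

The lower bound also assumes that the rule sees every particle. A second run with the kernels frozen escapes it and is unbiased. The pilot run is itself adaptive, however, and its summaries are open to the failures described here. Corollary 3.6 protects against this.

Two problems remain. At $\rho=1$ we know only that the cost is subexponential. For infinite families of kernels, it would be useful to identify the quantity that replaces $k\lambda^2$.

## A Proofs

Put $Q_{n,j}f=W_{n-1}K_{n,j}f$. Invariance gives $\pi_{n-1}(Q_{n,j}f)=\pi_n(f)$. Under (A1) and (A2), every centred $f$ satisfies
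$$\|Q_{n,j}f\|_2^2\le B\,\pi_n(|K_{n,j}f|^2)\le B\lambda^2\|f\|_2^2.\tag{A.1}$$
Given $\mathcal F_{n-1}$, the particles at time $n$ are independent with law
$$\Phi_n(f)=\sum_j\theta_{n,j}\frac{\eta_{n-1}^N(Q_{n,j}f)}{\eta_{n-1}^N(W_{n-1})},\qquad\Phi_0=\pi_0.$$
Write $\Delta_n=\eta_n^N-\Phi_n$ and $R_n=\widehat Z_n/Z_n=\prod_{s<n}\eta_s^N(W_s)$. Then $R_n$ is $\mathcal F_{n-1}$-measurable, and
$$R_n\Phi_n(f)=R_{n-1}\sum_j\theta_{n,j}\eta_{n-1}^N(Q_{n,j}f).\tag{A.2}$$

**Proof of Proposition 3.2.** Put $\rho_1=B\lambda^2$, $\bar Q_n=\sum_j\theta_{n,j}Q_{n,j}$ and $\bar Q_{s:n}=\bar Q_{s+1}\cdots\bar Q_n$, with $\bar Q_{n:n}$ the identity. By convexity, $\bar Q_n$ satisfies (A.1). By (A.2),
$$R_n\eta_n^N(f)-\pi_n(f)=\sum_{s=0}^nR_s\Delta_s(\bar Q_{s:n}f).$$
The terms are martingale differences, so $\mathbb E[R_n\Phi_n(f)]=\pi_n(f)$. Let $U_n(f)$ be the same sum with the factor $\mathbb 1\{R_s\le2\}$ inserted in the $s$-th term. For any $g$,
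$$\mathbb E\big[\mathbb 1\{R_s\le2\}R_s^2|\Delta_s(g)|^2\big]\le\frac2N\mathbb E\big[R_s\Phi_s(|g-\pi_s(g)|^2)\big]=\frac2N\|g-\pi_s(g)\|_2^2.$$
Hence, for centred $f$,
$$\mathbb E|U_n(f)|^2\le\frac{2\|f\|_2^2}{N(1-\rho_1)}.\tag{A.3}$$

Let $h_n=\bar Q_{n:t}1$. Since $h_n-1=(W_n-1)+\bar Q_{n+1}(h_{n+1}-1)$, we have
$$\|h_n-1\|_2\le H:=\frac{\sqrt B}{1-\sqrt{\rho_1}},\qquad\|W_n-h_n\|_2\le H.$$
The sequence $(U_n(h_n))_{n<t}$ is a martingale with second moment at most $2tH^2/N$. Apply Doob's inequality to it. Apply (A.3) and Chebyshev's inequality to each centred function $W_n-h_n$. It follows that, outside an event of probability at most $Ct/(N\varepsilon^2)$, we have $|U_n(W_n)|\le\varepsilon$ for all $n<t$.

If $R_0,\dots,R_n\le2$, then $R_{n+1}-1=U_n(W_n)$. Outside the exceptional event, induction therefore gives $|R_n-1|\le\varepsilon$ for all $n\le t$. This proves the first bound.

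For the second, use this conclusion with $\varepsilon=1/2$. It gives $|\eta_n^N(f)|\le2|U_n(f)|$, and (A.3) applies. $\square$

**Proof of Proposition 3.3(a) and (b).** Fix $\beta>1$ and an integer $L\ge1$, to be chosen later, and put $r=\beta\sqrt\rho$. Constants may depend on $k,B,\lambda,\beta$ and $L$. Define the decreasing events
$$\Omega_n=\{\eta_s^N(W_s)\ge1/\beta\text{ for all }s<n\}\in\mathcal F_{n-1}.$$
Put
$$e_n=\sup_f\mathbb E\big[\mathbb 1_{\Omega_n}|\eta_n^N(f)|\big],\qquad x_n=\sqrt N\,e_n.$$
The supremum is over all $d$ and all centred $\mathbb R^d$-valued $f$ with $\|f\|_2\le1$. For $u\ge0$, let
$$\nu_n(u)=\mathbb E[\mathbb 1_{\Omega_n}\eta_n^N(u)]=\mathbb E[\mathbb 1_{\Omega_n}\Phi_n(u)].$$

*Step 1: non-negative functions.* Centring $u$ gives $\nu_n(u)\le\|u\|_1+e_n\|u\|_2$. Let $\mathcal M_nu=\max_jQ_{n,j}u$. The formula for $\Phi_n$ gives
$$\nu_n(u)\le\beta\,\nu_{n-1}(\mathcal M_nu).$$
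We have $\|\mathcal M_nu\|_1\le k\|u\|_1$. Also
$$\mathcal M_nu\le\pi_n(u)W_{n-1}+\Big(\sum_j\big|Q_{n,j}(u-\pi_n(u))\big|^2\Big)^{1/2},$$
so (A.1) gives $\|\mathcal M_nu\|_2\le\sqrt B\|u\|_1+\sqrt\rho\,\|u\|_2$. Iterating these inequalities $l\le\min(L,s)$ times,
$$\nu_s(u)\le C(1+e_{s-l})\|u\|_1+r^le_{s-l}\|u\|_2.\tag{A.4}$$
Iterating down to $\nu_0=\pi_0$ instead gives
$$\nu_s(u)\le(\beta k)^s\|u\|_1.\tag{A.5}$$

*Step 2: the local error.* Let $\|g\|_2\le1$. Write $g=g'+g''$, where $g'=g\mathbb 1\{|g|\le\sqrt N\}$. Conditional independence gives
$$\mathbb E\big[\mathbb 1_{\Omega_s}|\Delta_s(g)|\big]\le\sqrt{\nu_s(|g'|^2)/N}+2\nu_s(|g''|).$$
The function $|g'|^2$ has $\mathbb L_1$ norm at most $1$ and $\mathbb L_2$ norm at most $\sqrt N$. The function $|g''|$ has $\mathbb L_1$ norm at most $N^{-1/2}$ and $\mathbb L_2$ norm at most $1$. Thus (A.4) yields
$$\sqrt N\,\mathbb E\big[\mathbb 1_{\Omega_s}|\Delta_s(g)|\big]\le2r^lx_{s-l}+C\Big(1+\sqrt{x_{s-l}}+\frac{x_{s-l}}{\sqrt N}\Big).\tag{A.6}$$

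*Step 3: a block of steps.* For $\mathbb R^d$-valued $f$, let $\mathbf Q_nf=(Q_{n,1}f,\dots,Q_{n,k}f)$, which takes values in $\mathbb R^{kd}$. Whatever $\theta_n$ is, on $\Omega_n$ we have
$$|\eta_n^N(f)|\le|\Delta_n(f)|+\beta\,|\eta_{n-1}^N(\mathbf Q_nf)|.\tag{A.7}$$
Let $f_0=f$ be centred with $\|f\|_2\le1$, and put $f_{i+1}=\mathbf Q_{n-i}f_i$. By (A.1), $f_i$ is centred and $\|f_i\|_2\le\rho^{i/2}$.

If $n<L$, iterate (A.7) down to time $0$, where $\eta_0^N(f_n)=\Delta_0(f_n)$. Bound each local error by $(\nu_{n-i}(|f_i|^2)/N)^{1/2}$ and use (A.5). This gives $x_n\le C$.

If $n\ge L$, iterate (A.7) $L$ times:
$$\mathbb 1_{\Omega_n}|\eta_n^N(f)|\le\sum_{i=0}^{L-1}\beta^i\mathbb 1_{\Omega_{n-i}}|\Delta_{n-i}(f_i)|+\beta^L\mathbb 1_{\Omega_{n-L}}|\eta_{n-L}^N(f_L)|.$$
Apply (A.6) to $g=\rho^{-i/2}f_i$, with $s=n-i$ and $l=L-i$. Every term then refers to the same time $n-L$, and we obtain
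$$x_n\le(2L+1)r^Lx_{n-L}+C\Big(1+\sqrt{x_{n-L}}+\frac{x_{n-L}}{\sqrt N}\Big).$$
In particular, all the $x_n$ are finite. We may assume that $N$ exceeds a constant, since otherwise the proposition is trivial. Absorbing the last two terms gives
$$x_n\le(2L+2)r^Lx_{n-L}+C.$$

If $\rho<1$, choose $\beta$ so that $r<1$, and then $L$ so that $(2L+2)r^L\le1/2$. This gives $x_n\le C$ for all $n$.

If $\rho'>\rho\ge1$, choose $\beta$ and $L$ so that $(2L+2)r^L\le(\rho')^{L/2}$. This gives $x_n\le C(\rho')^{n/2}$.

*Step 4: conclusion.* Let $\Sigma=\sum_{n<t}\mathbb 1_{\Omega_n}|\eta_n^N(W_n)-1|$. Since $\|W_n-1\|_2\le\sqrt B$, we have $\mathbb E\,\Sigma\le\sqrt B\sum_{n<t}e_n$.

Suppose that $\Sigma\le\varepsilon\min(1/2,\,1-1/\beta)$. Then $\Omega_0,\dots,\Omega_t$ all occur, by induction. Hence $1-\Sigma\le R_t\le e^\Sigma$, and so $|R_t-1|\le\varepsilon$. Markov's inequality now gives both bounds for $\widehat Z_t$.

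In case (a), the same argument gives $\mathbb P(\Omega_t^c)\le Ct/\sqrt N$. Together with $x_t\le C$, this gives the bound for $\eta_t^N(f)$. $\square$

**Proof of Proposition 3.3(c).** Define sets of functions by $\mathcal H_t=\{1\}$ and
$$\mathcal H_{n-1}=\{1\}\cup\{Q_{n,j}h:h\in\mathcal H_n,\ j\le k\}.$$
Each $\mathcal H_n$ has at most $(t+1)k^t$ members. They satisfy $0\le h\le B^t$ and $\pi_n(h)=1$. Put $\varepsilon=1/(2t)$, and consider the statement
$$(1-\varepsilon)^n\le R_n\Phi_n(h)\le(1+\varepsilon)^n\quad\text{for all }h\in\mathcal H_n.$$

It holds for $n=0$. If it holds for some $n<t$, then $R_n\le2$ and $\Phi_n(h)\ge1/4$. By Chernoff's bound, the conditional probability that $|\eta_n^N(h)/\Phi_n(h)-1|>\varepsilon$ is at most $2\exp(-N/(48t^2B^t))$. If this happens for no $h\in\mathcal H_n$, then (A.2) gives the statement for $n+1$.

At $n=t$ the statement implies $R_t\in[1/2,2]$. A union bound completes the proof. $\square$

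**Proof of Theorem 3.5 and Corollary 3.6.** For each sampler, generate a population for every sequence $j_{1:n}$ with $n\le t$. The population for $j_{1:n}$ is obtained from that for $j_{1:n-1}$ by resampling and applying $K_{n,j_n}$, with fresh randomness. Do this independently for the $m$ samplers. Letting the rule choose a path through these trees reproduces the law of Algorithm 2.1.

Along any fixed path the samplers are independent. Suppose that each misses a given interval with probability at most $1/16$. The median misses it only if at least half of them do, which has probability at most $2^m16^{-m/2}=2^{-m}$. A union bound over the $k^t$ paths proves the theorem.

For the corollary, take the union only over paths of good kernels. Include the $p$ statistics at each time $n<t$, and the normalizing constant at time $t$. There are at most $(pt+1)k^t$ events, and Proposition 3.2 supplies the bound $1/16$ for each sampler in each of them. If none occurs, induction on $n$ shows that the rule stays on a path of good kernels. $\square$

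**Proof of Lemma 5.1.** Let $P_0=\min(P_+,P_-)/\alpha$, where $\alpha\le1$ is the normalizing constant. By symmetry it suffices to treat $P=P_+$, and expectations below are under $P$. Put $Y=\max(1,P_+/P_-)$ and $V=(\mathbb EY^2)^{1/2}$. Then $P_0=P/(\alpha Y)$, and Jensen's inequality gives $1/\alpha\le\mathbb EY\le V$.

Let $z=\log\frac{1+\delta}{1-\delta}\le3\delta$. Hoeffding's lemma gives
$$\mathbb E(P_+/P_-)^6\le\exp\{M(6z\delta+18z^2)\}\le e^{180M\delta^2}\le k.$$
Thus $V^6\le\mathbb EY^6\le1+k\le k^2$, that is, $V^3\le k$.

We claim that
$$P_0(A)\ge P(A)^k\quad\text{for every set }A.\tag{A.8}$$
Let $p=P(A)>0$. Two applications of the Cauchy-Schwarz inequality give
$$p^2\le\mathbb E[\mathbb 1_A/Y]\,\mathbb E[\mathbb 1_AY]\le P_0(A)\sqrt p\,V.$$
This proves (A.8) if $p^{k-3/2}\le1/V$. Otherwise $p^{k-1}\ge p^{2k-3}>V^{-2}$, and
$$P_0(A^c)\le V(1-p)\le kV^{-2}(1-p)\le kp^{k-1}(1-p)\le1-p^k.$$
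So (A.8) holds in both cases.

We now use the finite form of Strassen's (1965) theorem. Two laws on finite sets can be coupled within a given relation if, for every set $U$, the second law gives the neighbours of $U$ at least the mass that the first gives $U$. Relate a $k$-tuple to each of its entries. A set of tuples with neighbours $A$ is contained in $A^k$, so (A.8) verifies the condition. Hence some randomized selection has $C_J\sim P_0$. (Conditions of the form (A.8) also appear in Border 1991.)

Permuting the $C_j$ uniformly at random before selecting makes $J$ uniform and independent of $C_J$. $\square$

**Proof of Theorem 3.7.** The upper bound follows from Proposition 3.2 and Theorem 3.5. Take $\varepsilon=1/2$, $N=\lceil Ct\rceil$, and $m$ the least odd integer exceeding $2+t\log_2k$.

For the lower bound, consider a reliable scheme of size $M$. First let $k\ge2$, and use the models of Section 5 with
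$$\delta=\min\Big\{\tfrac12,\sqrt{(\log k)/(180M)}\Big\}.$$
Let $C_j$ list the coordinates $b_{n,j}$ of the $M$ particles at time $n-1$. These coordinates have just been drawn afresh. Hence $C_1,\dots,C_k$ are independent with law $P_\pm$, and independent of the record. Let the rule choose $J_n$ by Lemma 5.1.

Given the record, $(J_n,C_{J_n})$ has the same law in both models. So do the ancestors. Each new $v_n$ is obtained from an entry $b$ of $C_{J_n}$ through $\mathbb E[v\mid b]=\lambda b$, which is also common to both models. By induction, the whole record has the same law in the two models.

The intervals $[Z_t^\pm/2,\,2Z_t^\pm]$ must therefore intersect. By (5.1), this forces $(t-1)\zeta\lambda\delta\le\log2$. For $t\ge t_0$ it excludes $\delta=1/2$, and we obtain $M\ge c\,t^2\log k$.

Now let $k\ge1$. Use the same targets with $\delta=1/((t-1)\zeta\lambda)$, which is at most $1/2$ for $t\ge t_0$. Let every kernel be an independent draw from its target, and take $J_n=1$. The two intervals are disjoint by (5.1). So the laws of the record are at total variation distance at least $1/2$.

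The record is a randomized function of $M(t-1)$ independent signs with mean $\pm\lambda\delta$. The relative entropy between the two laws is thus at most $3M(t-1)\lambda^2\delta^2$. Pinsker's inequality gives $M\ge\zeta^2(t-1)/6$. The two lower bounds together prove the theorem. $\square$

**Proof of Lemma 4.1.** Mark the $F$ particles at time $s$. Mark a later particle if its ancestor is marked and it makes a forward move. Include the marks in the filtration, and work conditionally on $\mathcal F_s$.

Let $F_n$ count the marked particles at time $n$; they all lie at $x_n$. Given $\mathcal F_{n-1}$, the variable $F_n$ is binomial with mean $\kappa F_{n-1}/\eta_{n-1}^N(w_{n-1})$.

Put $Y_n=\widehat Z_n/\widehat Z_s$, which is non-decreasing and $\mathcal F_{n-1}$-measurable for $n>s$. Then $X_n=\kappa^{-(n-s)}Y_nF_n$ is a martingale with $X_s=F$, and
$$\operatorname{Var}(X_n\mid\mathcal F_{n-1})\le\kappa^{-(n-s)}Y_nX_{n-1}.$$
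Consequently
$$X'=F+\sum_{n=s+1}^D\mathbb 1\{Y_n<5\}(X_n-X_{n-1})$$
has mean $F$ and variance at most $v=5F/(\kappa-1)$.

If $Y_D<5$, then $X'=X_D\le5N\kappa^{-(D-s)}\le F/2$. By Cantelli's inequality this has probability at most $v/(v+F^2/4)$, which is the assertion. $\square$

**Proof of Theorem 3.1.** The upper bounds follow from Propositions 3.2 and 3.3. The lower bounds in parts 1 and 2 follow from Theorem 3.7. It remains to prove the lower bound in part 3 when $\rho>1$.

Use the exchange kernels of Section 4, with
$$\max(1/B,\lambda^2)<q<\min(1,k\lambda^2).$$
This interval is non-empty because $k\ge2$ and $\rho>1$. We have $\kappa>1$, and $\kappa$ can be taken arbitrarily close to $\min(B,\rho)$. Moreover $\sigma=\kappa q/(k\lambda^2)<\kappa$.

Given $N$, take $D=1+\lceil\log(10N)/\log\kappa\rceil$ and $a=(\log N)/N$. Since $\max(1,\sigma)<\kappa$,
$$\sum_na_n\le(D+1)\,a\max(1,\sigma)^D\to0\qquad(N\to\infty).$$
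By (4.1), $\gamma_0(1)\le2$ and $Z_D\le2$ for large $N$.

Let the rule take $J_1=1$, and then follow a most populated point of $A_1$. We claim that the number $F$ of particles at that point tends to infinity in probability.

The number of initial particles in $A_0$ with first letter $1$ is binomial with mean at least $(\log N)/(2k)$, so it tends to infinity. Fix any $h$ of them. Each new particle descends from a given one of these by a forward move with probability at least $q/N$. Their numbers of such offspring therefore dominate multinomial counts that converge to $h$ independent Poisson variables of mean $q$. The offspring of one ancestor share a point of $A_1$, and $h$ is arbitrary. This proves the claim.

Lemma 4.1 with $s=1$ now gives $\mathbb P(\widehat Z_D\ge5)\to1$. Hence there is $N_1$ such that every $N$ with $N_1\le N\le\kappa^{t-1}/10$ fails on some model of horizon $t$. For large $t$, Theorem 3.7 excludes $N<N_1$. Therefore $N_*(t)>\kappa^{t-1}/10$, and we let $\kappa$ increase to $\min(B,\rho)$. $\square$

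**Proof of Theorem 3.4.** We first choose parameters with $\kappa>1$ and $\sigma<1$.

- In case (a), use exchange kernels with $q$ slightly larger than $1/B$. Then $q>\lambda^2$ and $\sigma=\kappa^2/\rho<1$.
- In case (b), use Gibbs kernels with $B/(k(B-1))<\sigma<1$.

Put
$$p_0=\frac1{1+20/(\kappa-1)},\qquad\alpha=\frac{p_0(1-\sigma)}2,\qquad a=\frac\alpha N,\qquad D=\Big\lceil\frac{\log(10N)}{\log\kappa}\Big\rceil.$$

Take $h$ copies of the sets $A_0,\dots,A_D$, together with a single point $o$. The constant $h$ is chosen below. Use the copies one after another, with the weights and kernels of Section 4 defined on the whole space. Separate consecutive copies by a step with unit weights and independent draws from the target. The horizon is at most $h(D+1)\le C\log N$.

The bound (4.1), now summed over all copies, gives $1\le Z_n\le\gamma_n(1)\le1+C/N\le2$ for $N\ge N_0$. Under a fixed rule $\widehat Z_t\ge1$ and $\mathbb E\widehat Z_t=Z_t$, whatever the number of particles. Markov's inequality applied to $\widehat Z_t-1$ proves the last assertion of the theorem.

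Now consider one copy, and count time from its start. For $n<D$, let $A_{n,j}$ consist of the words of $A_n$ that begin with $j$; at other times take these sets to be empty. Given the past, exactly one particle starts in $A_0$ with probability at least $(\alpha/2)(1-\alpha)\ge\alpha/4$. Condition on this event, and consider first the rule that follows that particle.

We define *intruders* as follows.

- For exchange kernels, an intruder is a particle placed in $A_n$ at time $n\ge1$ by the second term of (4.3).
- For Gibbs kernels, an intruder is a particle lying in $A_{n+1}$ at time $n\ge0$.

Because $o$ has mass one, a given particle is an intruder with conditional probability at most $a_n$ in the first case and $a_{n+1}$ in the second. So an intruder appears with probability at most $\alpha/(1-\sigma)=p_0/2$. By Lemma 4.1, with probability at least $p_0/2$ there is no intruder and the copy contributes a factor of at least $5$ to $\widehat Z_t$.

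Without intruders, every particle in $A_n$ at time $n$ lies at $x_n$. The proportional rule then agrees with the following rule for as long as such a particle exists. Once none exists, the remaining factors under the following rule equal one, while those under the proportional rule are at least one. Couple the two runs until their rules first differ. This shows that the proportional rule also contributes a factor of at least $5$ with conditional probability at least $p_0/2$.

Thus, given the past, each copy contributes a factor of at least $5$ with probability at least $\alpha p_0/8$. All other factors are at least one. Choose $h$ so that $(1-\alpha p_0/8)^h\le1/10$. Then $\widehat Z_t\ge5>2Z_t$ with probability at least $9/10$. $\square$

---

**Algorithm 2.1** Interacting SMC samplers with a shared adaptive kernel.

1. (Initialization) For each of the $m$ samplers, draw $N$ independent particles from $\pi_0$ and set its estimate to $1$.

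Perform steps 2 to 4 for $n=1,\dots,t$.

2. (Adaptation) Choose $J_n\in\{1,\dots,k\}$ from the histories of all the samplers.
3. (Selection) In each sampler, multiply the estimate by the average of $w_{n-1}$ over its particles. Draw $N$ ancestors independently from that sampler, with probabilities proportional to $w_{n-1}$.
4. (Mutation) Move every selected particle independently according to $K_{n,J_n}$.
5. (Output) Return the median $\widetilde Z_t$ of the $m$ estimates.
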